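# SHARP CONTINUITY CONDITIONS FOR THE LIPSCHITZ REGULARITY OF THE MINIMA OF NON-CONVEX AUTONOMOUS FUNCTIONALS UNDER CELLINA'S GROWTH ASSUMPTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N\ge2$, let $L:\mathbb R^N\times\mathbb R^N\to\mathbb R$ be a Borel function whose bipolar is bounded on compact sets and satisfies Cellina's growth assumption, and let $(P)$ be the problem of minimizing $\int_a^bL(y,y')\,dt$ with fixed endpoints. Mariconda and Treu showed that the minimizers are Lipschitz when $L(x,\xi)$ is continuous in $x$. We allow $L(\cdot,\xi)$ to jump by at most $j(|\xi|)$, with $j$ non-decreasing, at the points of a Borel set $\Sigma$. We prove that Lipschitz regularity holds for all such $L$ if and only if $j(s)=o(s)$ at infinity or $\Sigma$ is purely unrectifiable. With jumps of size at most $\varepsilon|\xi|$, we construct an $L$ for which minimizers exist for an open dense set of boundary data and no minimizer is Lipschitz on any interval where it is not constant. If $L(\cdot,\xi)$ is only required to be continuous in the direction $\xi$, regularity holds for $N=2$ and can fail for every $N\ge3$.

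**Mathematics Subject Classification.** 49N60, 49J05, 49J45.

*Keywords and phrases.* Lipschitz regularity, slow growth, discontinuous integrand, counterexample.

## 1. INTRODUCTION

This paper is about the regularity of the solutions of

$$\inf\Big\{F(y)=\int_a^bL(y(t),y'(t))\,dt:\ y\in AC([a,b],\mathbb R^N),\ y(a)=A,\ y(b)=B\Big\}\tag{P}$$

when $L(x,\xi)$ is neither convex nor superlinear in $\xi$. We write $F^{**}$ for the functional obtained by replacing $L$ with its bipolar $L^{**}$ with respect to $\xi$.

For superlinear integrands no continuity is needed for the minimizers to be Lipschitz: see [3] for the convex case and [9] for the general one. Cellina [8] replaced superlinearity, for continuous $L$, with a weaker condition (GA) that involves only $L^{**}$. Mariconda and Treu [13, Th. 4.3] showed that continuity in $x$ suffices, by proving that $\inf F=\inf F^{**}$. In [14] they removed continuity altogether, at the price of imposing (GA) on the restrictions of $L(x,\cdot)$ to the rays from the origin. The later results for discontinuous integrands that we know of, such as [7, 12], also rest on the behavior of $L$ along rays. For recent work on relaxation with discontinuous integrands we refer to [4, 5].

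These results leave open how much continuity in $x$ is needed under (GA) itself. The example in [13, Ex. 3.7] shows that a single jump can destroy the equality of the infima, but its integrand is superlinear, so that regularity is not affected.

We answer the question for real-valued $L$, with $L^{**}$ bounded on compact sets, in dimension $N\ge2$. Suppose that $L(\cdot,\xi)$ may jump by $j(|\xi|)$ at the points of a Borel set $\Sigma$, where $j$ is non-decreasing. Theorem 3.1 states that (GA) guarantees Lipschitz regularity exactly when

$$\lim_{s\to+\infty}j(s)/s=0\qquad\text{or}\qquad\Sigma\text{ is purely unrectifiable.}$$

The theorem of Mariconda and Treu is the case $j=0$. Note that every sublinear jump is allowed, however slow the divergence in (GA) may be.

Beyond this threshold regularity fails even for lower semicontinuous integrands (Theorem 4.1). For Borel integrands it can fail for all non-constant minimizers at once. In Theorem 4.2 we change a convex function of $\xi$ by at most $\varepsilon|\xi|$, for $x$ in countably many lines, and keep (GA). Minimizers then exist for an open dense set of boundary data, but on no interval where they move does their derivative belong to a prescribed superlinear Orlicz class. Such examples have to be concentrated on null sets: by Theorem 3.2, if each $L(\cdot,\xi)$ is locally bounded, the speed of a minimizer is bounded outside a null subset of $\mathbb R^N$ that depends only on $L$.

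In the last section we weaken continuity in another way, by requiring it only along the uniform motions $s\mapsto(x+s\xi,\xi)$. Together with (GA), this is enough in the plane and in no higher dimension.

The positive results cannot be deduced from $\inf F=\inf F^{**}$, which is false under their assumptions. We use instead the reparametrization method of [3, 8, 9], combined with Alberti's theorem on gradients [1] or, in the plane, with paths made of two segments. The examples of Section 4 exploit the fact that different integrands may define the same functional on curves, which is familiar from representation theory [2].

## 2. NOTATION AND PRELIMINARY RESULTS

Throughout, $N\ge2$, $L:\mathbb R^N\times\mathbb R^N\to\mathbb R$ is Borel, and **$L^{**}$ is bounded on compact sets**. We use $|\cdot|$ for the Euclidean norm and for Lebesgue measure. Since $L$ and $L^{**}$ are finite,

$$L^{**}(x,\xi)=\inf\Big\{\sum_{i=0}^N\lambda_iL(x,\xi_i):\ \lambda_i\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_i\xi_i=\xi\Big\}.\tag{2.1}$$

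For $x$ in a compact set, $L^{**}(x,0)$ and the subdifferential $\partial L^{**}(x,0)$ are bounded. Hence $L(x,\xi)\ge-M(1+|\xi|)$ there, and $F$ takes values in $(-\infty,+\infty]$. A *minimizer* is an admissible $y$ with $F(y)=\inf F<+\infty$. We denote by $V(T,A,B)$ the infimum in $(P)$ when $b-a=T$. Upper bounds for $V$ add up under concatenation of curves.

**Growth assumption (GA).** There is a selection $p(x,\xi)\in\partial L^{**}(x,\xi)$ such that $p(x,\xi)\cdot\xi-L^{**}(x,\xi)\to+\infty$ as $|\xi|\to+\infty$, locally uniformly in $x$.

**Remark 2.1.** Our standing assumption is automatic when $L$ is continuous in $x$ and $(P)$ has a minimizer. The upper bound for $L^{**}$ follows from (2.1), with the $\xi_i$ at the vertices of a large simplex. A curve that reaches $x$ and spends a third of its time in small polygonal loops there gives $\inf F\le\text{const}+\frac{b-a}3L^{**}(x,0)$, locally uniformly in $x$. Finally, $L^{**}(x,\xi)\ge2L^{**}(x,0)-L^{**}(x,-\xi)$.

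**Lemma 2.2.** *Assume (GA). For every compact $C\subset\mathbb R^N$ and every $c\in\mathbb R$ there is $R\ge1$ such that*

$$L^{**}(x,\lambda\xi)+c\ge\lambda\big(L^{**}(x,\xi)+c\big)\qquad(x\in C,\ |\xi|\ge R,\ \lambda\ge1).\tag{2.2}$$

*Proof.* Choose $R$ so that $p(x,\xi)\cdot\xi\ge L^{**}(x,\xi)+c$ for $x\in C$, $|\xi|\ge R$, and use $L^{**}(x,\lambda\xi)\ge L^{**}(x,\xi)+(\lambda-1)p(x,\xi)\cdot\xi$. □

In the examples we check (GA) with the next criterion. Its proof goes through a conical lower bound of the kind considered in [13].

**Lemma 2.3.** *Let $\|\cdot\|$ be a norm, $M\ge0$ and $0<r_k\to+\infty$. Let $\psi$ be such that, for every $c$, the function $(\psi(s)+c)/s$ is non-decreasing for large $s$. Assume that $L(x,0)\le M$ for all $x$, and that for every $x$ and every $e$ with $\|e\|=1$ there is $\alpha\in\mathbb R$ with*

$$L(x,se)\ge\alpha s+\psi(s)\ \text{ for all }s>0,\qquad L^{**}(x,r_ke)\le\alpha r_k+\psi(r_k)+M\ \text{ for all }k.$$

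*Then $L$ satisfies (GA).*

*Proof.* Fix $c$, put $d=c+M+1$, and choose $r=r_k$ so that $(\psi(s)+d)/s$ is non-decreasing on $[r,+\infty)$. Let $p\in\partial L^{**}(x,\xi)$ be such that $E:=p\cdot\xi-L^{**}(x,\xi)\le c$. We must bound $\xi$ independently of $x$.

We have $L^{**}(x,\eta)\ge p\cdot\eta-c$ for all $\eta$. Thus $r\,p\cdot e+1\le\alpha r+\psi(r)+d$ whenever $\|e\|=1$. For $s\ge r$ this gives

$$L(x,se)+d\ge\alpha s+\psi(s)+d\ge s\,(p\cdot e+1/r).$$

For $s\le r$ we have directly $L(x,se)+d\ge s\,p\cdot e+1\ge s(p\cdot e+1/r)$. The convex function $p\cdot\eta+\|\eta\|/r-d$ therefore lies below $L(x,\cdot)$, and hence below $L^{**}(x,\cdot)$. Taking $\eta=\xi$ and using $-E\le L^{**}(x,0)\le M$, we get $\|\xi\|\le r(d+M)$. □

The following lemma says that a short arc of a minimizer can be compared with curves of a different duration.

**Lemma 2.4.** *Let $y$ be a minimizer. There are $c,\delta>0$ such that*

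$$\int_t^{t+h}L(y,y')\,ds\le V\big(k,y(t),y(t+h)\big)+c(h+k)\tag{2.3}$$

*whenever $[t,t+h]\subset[a,b]$ and $0<h,k\le\delta$.*

*Proof.* Take $c>|L(A,0)|$ so large that $E=\{s:L(y,2y')-2L(y,y')\le c\}$ has positive measure, and let $\delta=|E|/3$. Replace $y|_{[t,t+h]}$ with any curve of duration $k$ that has the same endpoints. We restore the total duration as follows.

If $k\le h$, add an initial rest of length $h-k$ at $A$. This costs at most $c(h-k)$.

If $k>h$, choose $E'\subset E\setminus[t,t+h]$ of measure $2(k-h)$ and run $y$ at double speed on $E'$. This bi-Lipschitz change of time saves the time $k-h$. It changes the integral by $\int_{E'}\big(\frac12L(y,2y')-L(y,y')\big)\le c(k-h)$.

In both cases the minimality of $y$ gives (2.3). □

We need two further tools. The first is the Jankov–von Neumann selection theorem [6, §7.7]: a Borel subset of $\mathbb R^m\times\mathbb R^n$ with non-empty sections over a measurable set $S$ contains the graph of a Borel map defined a.e. on $S$. Moreover, if the infimum of a given Borel function over each section is finite, the map can be chosen to attain it up to a given $\varepsilon>0$. The second is due to Alberti.

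**Theorem 2.5.** [1, Th. 1] *Let $\Omega\subset\mathbb R^n$ be open and of finite measure, let $g:\Omega\to\mathbb R^n$ be Borel, and let $\delta>0$. There is $u\in C^1(\Omega)$ such that $\nabla u=g$ outside a set of measure less than $\delta$.*

## 3. LIPSCHITZ REGULARITY IN THE PRESENCE OF JUMPS

Let $\Sigma\subset\mathbb R^N$ be a Borel set and let $j:[0,+\infty)\to[0,+\infty)$ be non-decreasing.

**Jump assumption (J).** For every $x$ and $\xi$,

$$\limsup_{z\to x}|L(z,\xi)-L(x,\xi)|\le\begin{cases}j(|\xi|)&\text{if }x\in\Sigma,\\0&\text{if }x\notin\Sigma.\end{cases}$$

Recall that $\Sigma$ is *purely unrectifiable* if it meets every rectifiable curve in an $\mathcal H^1$-null set. It is equivalent to require this for regular $C^1$ arcs only [11, 3.2.29].

**Theorem 3.1.** *The following are equivalent:*

- i) *for every $L$ satisfying (GA) and (J), and for all boundary data, every minimizer of $(P)$ is Lipschitz;*
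- ii) *$j(s)/s\to0$ as $s\to+\infty$, or $\Sigma$ is purely unrectifiable.*

That i) implies ii) is proved in Section 4. The converse comes from an estimate that needs no continuity, but only the following consequence of (J):

$$\text{for every }\xi,\text{ the function }L(\cdot,\xi)\text{ is bounded on compact sets.}\tag{B}$$

We set $\Lambda(x,\xi)=\limsup_{z\to x}L^{**}(z,\xi)$, where $z=x$ is allowed.

**Theorem 3.2.** *Assume (GA) and (B). There is a Lebesgue null set $Z\subset\mathbb R^N$, depending only on $L$, with the following property. For every minimizer $y$ there are $\kappa>0$ and $R_1\ge1$ such that, for a.e. $t$ with $|y'(t)|\ge R_1$,*

$$y\in Z,\qquad L^{**}(y,y')\le|y'|/\kappa,\qquad\Lambda(y,y')-L^{**}(y,y')\ge\kappa|y'|.\tag{3.1}$$

Here is the idea. By (GA), slowing down a very fast arc lowers $F^{**}$. To lower $F$ as well, we must realize the convexified cost of the slow arc by an oscillating curve. The useful velocities depend only measurably on the position, and Theorem 2.5 provides curves that follow them exactly for most of the time. This works at almost every point. From an exceptional point we first move to a nearby good one, which is why $\Lambda$ appears.

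We start with three lemmas.

**Lemma 3.3.** *Assume (B). For every ball $C\subset\mathbb R^N$ and every $Q>0$ there is $M\ge0$ such that*

$$V(T,\gamma(0),\gamma(T))\le\int_EL(\gamma,\gamma')\,dt+M(T-|E|)$$

*for every $Q$-Lipschitz $\gamma:[0,T]\to C$ with $T\le1$ and every compact $E\subset[0,T]$. In particular,*

$$V(T,x,z)\le MT\qquad(x,z\in C,\ |z-x|\le QT,\ T\le1).\tag{3.2}$$

*Proof.* Fix $\eta_0,\dots,\eta_N$ whose convex hull contains the closed ball of radius $Q$ centered at $0$. On each component of $(0,T)\setminus E$, replace $\gamma'$ with a step function with values among the $\eta_i$ and with the same integral. The resulting Lipschitz curve agrees with $\gamma$ on $E\cup\{0,T\}$. It stays in a compact set that depends only on $C$ and $Q$, and on this set the functions $L(\cdot,\eta_i)$ are bounded. □

**Lemma 3.4.** *Assume (B) and let $f:\mathbb R^N\to\mathbb R^N$ be Borel. Almost every $x$ has the following property: for all $u\in\mathbb R^N$ and $\lambda>0$,*

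$$\limsup_{h\to0^+}\frac1hV\big(\lambda h,\ x+hu,\ x+hu+\lambda hf(x)\big)\le\lambda L(x,f(x)).$$

*Proof.* Let $O\subset\mathbb R^N$ be an open ball, $\Omega=(0,1)\times O$ and $\delta>0$. Apply Theorem 2.5 to each of $N$ components, and then Lusin's theorem. We obtain $U\in C^1(\Omega,\mathbb R^N)$ and a compact $K\subset\Omega$ with $|\Omega\setminus K|<\delta$ such that

$$\partial_tU(t,x)=-f(x),\qquad D_xU(t,x)=I\qquad\text{on }K,$$

and such that the restriction of $(t,x)\mapsto L(x,f(x))$ to $K$ is continuous.

We prove the property at $x_0$ whenever $(t_0,x_0)\in K$ is a density point of $K$. This suffices, since the remaining points of $O$ have outer measure at most $\delta$.

Put $w_0=U(t_0,x_0)$. Near $(t_0,x_0)$ the map $(t,x)\mapsto(t,U(t,x))$ has a $C^1$ inverse $(t,w)\mapsto(t,X(t,w))$. The set $K'=\{(t,w):(t,X(t,w))\in K\}$ is relatively closed, contains $(t_0,w_0)$ and has density one there. Differentiating $U(t,X(t,w))=w$ gives

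$$\partial_tX=f(X),\qquad D_wX=I\qquad\text{on }K'.$$

Fix $0<\theta<\lambda/2$. By Fubini's theorem, for small $h$ there is $w$ with $|w-w_0-hu|<\theta h$ such that $(t,w)\in K'$ for all $t\in[t_0,t_0+\lambda h]$ outside a set of measure $o(h)$. Let $\gamma=X(\cdot,w)$ and $Q=|f(x_0)|+2$. For small $h$ the curve $\gamma$ is $Q$-Lipschitz on this interval, and

$$|\gamma(t_0+s)-x_0-hu-sf(x_0)|\le2\theta h\qquad(0\le s\le\lambda h).$$

At the times when $(t,w)\in K'$ we have $L(\gamma,\gamma')=L(x_0,f(x_0))+o(1)$, uniformly.

Apply Lemma 3.3 to $\gamma$ on $[t_0+\theta h,t_0+(\lambda-\theta)h]$. Join its ends to the two prescribed points by (3.2), each in time $\theta h$; the mean speeds are at most $Q$. The total cost is at most

$$(\lambda-2\theta)hL(x_0,f(x_0))+2M\theta h+o(h),$$

with $M$ independent of $\theta$. Divide by $h$, and let first $h\to0$ and then $\theta\to0$. □

We now bound the derivative of the value function,

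$$D(x,\xi)=\limsup_{h\to0^+,\ \eta\to\xi}\frac1hV(h,x,x+h\eta).$$

Derivatives of this kind are used for Finsler distances in [10].

**Lemma 3.5.** *Assume (B). There is a null set $Z$ such that $D(x,\cdot)\le L^{**}(x,\cdot)$ for $x\notin Z$. Moreover $D\le\Lambda$ everywhere.*

*Proof.* Fix $\xi\in\mathbb Q^N$ and an integer $n\ge1$. Select Borel maps $\lambda_i(x)$, $f_i(x)$ that attain the infimum (2.1) up to $1/n$ for a.e. $x$. Apply Lemma 3.4 to each $f_i$, with $\lambda=\lambda_i(x)$ when this is positive and $u=\sum_{l<i}\lambda_l(x)f_l(x)$, and concatenate. Taking a countable union of exceptional sets, we find a null set $Z$ such that

$$\limsup_{h\to0^+}\frac1hV(h,x,x+h\xi)\le L^{**}(x,\xi)\qquad(x\notin Z,\ \xi\in\mathbb Q^N).$$

Let $x\notin Z$, $\xi\in\mathbb R^N$ and $0<\theta<1/3$. Choose $\zeta\in\mathbb Q^N$ with $|\zeta-\xi|<\theta$. If $|\eta-\xi|<\theta$, go from $x$ to $x+(1-\theta)h\zeta$ in time $(1-\theta)h$, and then to $x+h\eta$ in time $\theta h$. The second mean speed is at most $|\xi|+3$. Hence (3.2) gives $D(x,\xi)\le(1-\theta)L^{**}(x,\zeta)+M\theta$. Letting $\theta\to0$ proves the first claim.

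Now let $x$ be arbitrary and $m>\Lambda(x,\xi)$, so that $L^{**}(\cdot,\xi)<m$ near $x$. Let $h$ be small and $|\eta-\xi|<\theta$. By Fubini's theorem there is $z$ with $|z-x|<\theta h$ and $z+t\xi\notin Z$ for a.e. $t$. By the first claim, for a.e. $t\in(\theta h,(1-\theta)h)$,

$$V\big(k,z+t\xi,z+(t+k)\xi\big)<mk\quad\text{for all small }k.$$

By Vitali's theorem, finitely many disjoint intervals $[t,t+k]\subset(\theta h,(1-\theta)h)$ of this kind have total length at least $(1-3\theta)h$. On the remaining intervals of $[0,h]$ we complete a path from $x$ to $x+h\eta$ by (3.2), with mean speeds at most $|\xi|+2$. Therefore

$$V(h,x,x+h\eta)\le mh+3\theta h(|m|+M).$$

Letting $\theta\to0$ gives $D(x,\xi)\le m$. □

*Proof of Theorem 3.2.* Take $Z$ from Lemma 3.5 and $c$ from Lemma 2.4. Apply Lemma 2.2, with the constant $c+1$, to a compact neighborhood of $y([a,b])$, and let $R$ be the resulting radius. Passing to the upper limit, we see that the same inequality holds for $\Lambda$ at the points of $y([a,b])$.

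Let $t\in(a,b)$ be a point of differentiability of $y$ and a Lebesgue point of $L(y,y')$. Write $x=y(t)$ and $y'(t)=ve$ with $|e|=1$, and assume $v\ge R$. Use (2.3) with $k=hv/R$. Since $(y(t+h)-x)/k\to Re$, dividing by $h$ gives

$$L^{**}(x,ve)\le L(x,ve)\le\frac vR\big(D(x,Re)+c\big)+c.\tag{3.3}$$

As $D\le\Lambda$ and $\Lambda$ is bounded on compact sets, the second assertion of (3.1) holds for small $\kappa$. Next, (2.2) for $\Lambda$ reads

$$\frac vR\big(\Lambda(x,Re)+c+1\big)\le\Lambda(x,ve)+c+1.$$

Together with (3.3), this yields

$$\Lambda(x,ve)-L^{**}(x,ve)\ge\frac vR-(2c+1).$$

If $x\notin Z$, the same computation is valid with $L^{**}$ in place of $\Lambda$, and it gives $v\le(2c+1)R$. The theorem follows with $R_1=2(2c+1)R$ and a small $\kappa\le1/(2R)$. □

*Proof of Theorem 3.1, ii) ⇒ i).* Let $y$ be a minimizer and $C=y([a,b])$. Let $M$ bound $|L^{**}(x,0)|$ and $|p|$ for $x\in C$ and $p\in\partial L^{**}(x,0)$. Let $R$ be given by Lemma 2.2 with the constant $M+1$. For such $x$ and $p$ we have $L^{**}(x,\eta)+M+1\ge p\cdot\eta+1$. Using this directly for $|\eta|\le R$, and together with (2.2) for $|\eta|\ge R$, we obtain

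$$L(x,\eta)+M+1\ge p\cdot\eta+|\eta|/R\qquad\text{for all }\eta.\tag{3.4}$$

Let $t$ be such that $|y'(t)|\ge R_1$ and (3.1) holds, and put $x=y(t)$, $\xi=y'(t)$. Choose a convex combination $\xi=\sum\lambda_i\xi_i$ with $\sum\lambda_iL(x,\xi_i)\le L^{**}(x,\xi)+1$. By (3.4) and the second assertion of (3.1),

$$\sum\lambda_i|\xi_i|\le Q|\xi|,$$

with $Q$ independent of $t$. Since $L^{**}(z,\xi)\le\sum\lambda_iL(z,\xi_i)$ for every $z$, the third assertion and (J) give

$$\kappa|\xi|\le\Lambda(x,\xi)-L^{**}(x,\xi)\le1+\chi_\Sigma(x)\sum\lambda_ij(|\xi_i|).\tag{3.5}$$

If $j(s)/s\to0$, then $j(s)\le\kappa s/(2Q)+Q'$ for some $Q'$ and all $s$. Hence $|\xi|\le2(1+Q')/\kappa$.

If $\Sigma$ is purely unrectifiable, then $\mathcal H^1(\Sigma\cap C)=0$. By the area formula, $y'=0$ a.e. on $y^{-1}(\Sigma)$. At the other times (3.5) gives $|\xi|\le1/\kappa$.

In both cases $y'$ is essentially bounded. □

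**Remark 3.6.** Theorem 3.1 applies to $L=g(x)+h(\xi)$ whenever $g$ is bounded and Borel and $h$ satisfies (GA). This is the structure of [13, Ex. 3.7], where $\inf F>\inf F^{**}$. For instance, let $g$ be nowhere continuous, and let $h(\xi)=|\xi|-\log(1+|\xi|)$ except on one ray, where $h(\xi)=|\xi|$. Then $L$ is not superlinear, convex or continuous in $x$, and its restriction to that ray does not satisfy (GA). Its minimizers are nevertheless Lipschitz.

## 4. NON-LIPSCHITZ MINIMA OF $(P)$

The first result of this section completes the proof of Theorem 3.1. The second shows that, beyond the threshold, (GA) implies no higher integrability of $y'$, even locally.

**Theorem 4.1.** *Assume that $\limsup_{s\to+\infty}j(s)/s>0$ and that $\Sigma$ is not purely unrectifiable. There is a lower semicontinuous $L\ge0$, bounded on compact sets, continuous in $\xi$ and satisfying (GA) and (J), such that for suitable boundary data $(P)$ has minimizers and none of them is Lipschitz.*

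**Theorem 4.2.** *Let $\varepsilon_0>0$ and let $\Phi:[0,+\infty)\to[0,+\infty)$ be Borel, with $\Phi(s)/s\to+\infty$ as $s\to+\infty$. There are a convex function $\ell$ and a Borel function $L\ge0$, continuous in $\xi$ and satisfying (GA), such that:*

- i) *$0\le\ell(\xi)-L(x,\xi)\le\varepsilon_0|\xi|$, and $L(x,\cdot)=\ell$ for $x$ outside a countable union of lines;*
- ii) *$(P)$ has a minimizer whenever $a<b$ and $A_i\ne B_i$ for $i=1,\dots,N$;*
- iii) *for all boundary data, every minimizer $y$ satisfies $\int_I\Phi(|y'|)\,dt=+\infty$ on every interval $I$ on which it is not constant.*

Both proofs use the same construction. A curve that travels along a given arc can use, almost everywhere, only tangent velocities. On the arc we may therefore prescribe which tangential speeds are optimal, and then lower $L$ at the transversal velocities until (GA) holds.

In this section $\|\xi\|=\sum_i|\xi_i|$, so that $|\xi|\le\|\xi\|\le N|\xi|$. Fix $0<\varepsilon<1$ and $\rho\in\{0,1\}$, and put

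$$\varphi(s)=(s-\rho)_+-\log\big(1+(s-\rho)_+\big),\qquad\ell(\xi)=\|\xi\|+\varepsilon\varphi(\|\xi\|).$$

On $[0,+\infty)$ the function $\varphi$ is convex, non-decreasing and 1-Lipschitz, and it vanishes exactly on $[0,\rho]$. Moreover $s\varphi'(s)-\varphi(s)\to+\infty$, so that $\psi=\varepsilon\varphi$ is admissible in Lemma 2.3.

Fix also $0<r_k\to+\infty$ and a continuous $\beta:\mathbb R\to[0,1]$ equal to $1$ on every interval $[r_k-2N,r_k+2N]$. For $\tau\ne0$ and a closed set $W\subset[0,+\infty)$, let

$$d_\tau(\xi)=\min\{1,\operatorname{dist}(\xi,\mathbb R\tau)\},\qquad\beta_W(s)=(1-\operatorname{dist}(s,W))_+.$$

The distances are Euclidean, and $\beta_\emptyset=0$. Define

$$\ell_{\tau,W}(\xi)=\ell(\xi)-\varepsilon\,d_\tau(\xi)\,\beta(\|\xi\|)\,\|\xi\|-\varepsilon\,(1-d_\tau(\xi))\,\beta_W(\|\xi\|)\,\varphi(\|\xi\|).$$

**Lemma 4.3.** *The following properties hold:*

- i) *$\ell(\xi)-\varepsilon\|\xi\|\le\ell_{\tau,W}(\xi)\le\ell(\xi)$;*
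- ii) *if $\xi\in\mathbb R\tau$, then $\ell_{\tau,W}(\xi)\ge\|\xi\|$, with equality exactly when $\|\xi\|\in[0,\rho]\cup W$;*
- iii) *if $L$ is Borel and each $L(x,\cdot)$ is either $\ell$ or one of the functions $\ell_{\tau,W}$, then $L$ satisfies (GA).*

*Proof.* Claim i) follows from $\varphi(s)\le s$, and ii) from the fact that $d_\tau=0$ on $\mathbb R\tau$.

For iii) we use Lemma 2.3 with $M=2N$. We take $\alpha=1$ where $L(x,\cdot)=\ell$, and $\alpha=1-\varepsilon$ elsewhere. Put $g(s)=(1-\varepsilon)s+\varepsilon\varphi(s)$. In view of i), it remains to show that

$$\ell_{\tau,W}^{**}(\xi)\le g(r_k)+2N\qquad\text{when }\|\xi\|=r_k.$$

If $d_\tau(\xi)=1$, then $\ell_{\tau,W}(\xi)=g(r_k)$. Otherwise, since $N\ge2$, the point $\xi$ lies between two points $\xi_0\pm\nu$, where $\xi_0\in\mathbb R\tau$ and $\nu$ is a Euclidean unit vector orthogonal to $\tau$. At these two points $d_\tau=1$, and $\|\cdot\|$ differs from $r_k$ by at most $2N$. There $\ell_{\tau,W}=g(\|\cdot\|)\le g(r_k)+2N$, because $g$ is 1-Lipschitz. The claim follows by convexity. □

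*Proof of Theorem 4.1.* Choose $\kappa\in(0,1)$ and $3\le s_k\uparrow+\infty$ with $j(s_k)\ge\kappa s_k$. Take $\rho=1$, $r_k=2Ns_k$ and $\varepsilon=\kappa/(4N)$, and let $\beta$ vanish outside $\bigcup_k(r_k/2,2r_k)$. If $\|\xi\|\in(r_k/2,2r_k)$, then $|\xi|\ge s_k$, so that $j(|\xi|)\ge\varepsilon\|\xi\|$. Therefore

$$0\le\ell(\xi)-\ell_{\tau,W}(\xi)\le j(|\xi|)\quad\text{for all }\xi,\text{ if }W=\emptyset\text{ or }W=\{r_k\}.\tag{4.1}$$

Some regular $C^1$ arc meets $\Sigma$ in a set of positive length. After shortening it and rotating the coordinates, we may parametrize it by $\gamma:[0,\lambda]\to\mathbb R^N$ with $\gamma_i'>0$ for all $i$ and $\|\gamma'\|=1$. Choose a compact $K\subset\gamma^{-1}(\Sigma)$ of positive measure, and pairwise disjoint compact sets $K_k\subset K$ of positive measure. Set

$$L(x,\cdot)=\begin{cases}\ell_{\gamma'(s),\{r_k\}}&\text{if }x=\gamma(s),\ s\in K_k,\\ \ell_{\gamma'(s),\emptyset}&\text{if }x=\gamma(s),\ s\in K\setminus\bigcup_kK_k,\\ \ell&\text{if }x\notin\gamma(K).\end{cases}$$

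The difference $\ell-L$ is a locally finite sum of functions that are continuous and non-negative on a closed set and vanish outside it. Hence $L$ is lower semicontinuous. It satisfies (GA) by Lemma 4.3. It satisfies (J) by (4.1), since $\gamma(K)$ is a closed subset of $\Sigma$.

Let $v:\mathbb R\to[1,+\infty)$ be equal to $r_k$ on $K_k$ and to $1$ elsewhere, and let $G(s)=\int_0^s1/v$. We take

$$a=0,\qquad b=G(\lambda),\qquad A=\gamma(0),\qquad B=\gamma(\lambda).$$

For an admissible $y$ put $\sigma(t)=\sum_i(y_i(t)-A_i)$. If $y(t)=\gamma(s)$, then $s=\sigma(t)$. At a.e. such $t$, the velocity $y'(t)$ is parallel to $\gamma'(s)$. By Lemma 4.3 ii),

$$L(y,y')\ge\|y'\|\ge\sigma'\quad\text{a.e.},\tag{4.2}$$

and so $F(y)\ge\lambda$.

The function $G$ is Lipschitz and $G'>0$ a.e. Its inverse $\sigma_0$ is therefore absolutely continuous, with $\sigma_0'=v(\sigma_0)$ a.e. The curve $\gamma\circ\sigma_0$ gives equality in (4.2), so it is a minimizer.

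Any minimizer $y$ must then give equality in (4.2). By Lemma 4.3 ii), this implies $0\le\sigma'=\|y'\|\le v(\sigma)$ a.e. On the other hand,

$$b=\int_0^\lambda\frac{ds}{v(s)}=\int_0^b\frac{\sigma'}{v(\sigma)}\,dt.$$

Hence $\sigma'=v(\sigma)$ a.e., and so $\sigma=\sigma_0$. It follows that $\|y'\|=r_k$ a.e. on $G(K_k)$, a set of measure $|K_k|/r_k>0$. Thus $y$ is not Lipschitz. □

*Proof of Theorem 4.2.* Take $\rho=0$, $\beta\equiv1$, $r_k=k$ and $\varepsilon<\min\{1,\varepsilon_0/N\}$. The function

$$\Psi(s)=\inf\{\Phi(|\xi|)/\|\xi\|:\ \|\xi\|\ge s\}\qquad(s\ge1)$$

tends to $+\infty$. Let $g:\mathbb R\to[0,+\infty)$ be a Borel function that is integrable on no interval. For example, if $(q_n)$ enumerates $\mathbb Q$, take $\sum_n2^{-n}|s-q_n|^{-1}$, redefined as $0$ on the null set where it diverges. Let $v(s)$ be the least integer $n\ge1$ with $\Psi(n)\ge g(s)$. Denoting by $e_i$ the coordinate vectors, set

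$$L(x,\cdot)=\begin{cases}\ell_{e_i,[v(x_i),+\infty)}&\text{if }x_i\text{ is the only irrational coordinate of }x,\\ \ell&\text{if no such }i\text{ exists.}\end{cases}$$

Lemma 4.3 gives (GA) and i).

For every absolutely continuous $y$ and every index $l$, we have $y_l'=0$ a.e. on $\{y_l\in\mathbb Q\}$. By Lemma 4.3 ii), it follows that $L(y,y')\ge\|y'\|$ a.e. Up to a null set, equality holds exactly at the times when

$$y'=0,\quad\text{or}\quad y_i\text{ is the only irrational coordinate of }y,\ \ y'\in\mathbb Re_i\ \text{ and }\ |y_i'|\ge v(y_i).\tag{4.3}$$

In particular $F(y)\ge\|B-A\|$.

Suppose that $A_i\ne B_i$ for all $i$. Choose points $P^n\in\mathbb Q^N$, $n\in\mathbb Z$, with every coordinate strictly monotone in $n$, such that $P^n\to A$ as $n\to-\infty$ and $P^n\to B$ as $n\to+\infty$. Join $P^n$ to $P^{n+1}$ by changing one coordinate at a time. We obtain a staircase from $A$ to $B$ of length $\|B-A\|$. At all but countably many of its points, the moving coordinate $x_i$ is the only irrational one.

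Traverse the staircase with speed $m\,v(x_i)$, where $m\ge1$ is so large that this takes at most the time $b-a$, and then rest at $B$. As in the previous proof, the resulting curve is absolutely continuous. It satisfies (4.3) a.e., so $F=\|B-A\|$ on it. This proves ii).

For arbitrary $A$ and $B$, we can pass through a point close to $A$ that differs from both $A$ and $B$ in every coordinate. Hence $\inf F=\|B-A\|$ for all boundary data, and every minimizer $y$ satisfies (4.3) a.e. If $y_i$ is not constant on an interval $I$, the area formula gives

$$\int_I\Phi(|y'|)\,dt\ge\int_I\Psi(v(y_i))\,|y_i'|\,dt\ge\int_{y_i(I)}g(s)\,ds=+\infty.$$

This proves iii). □

## 5. CONTINUITY ALONG THE MOTION

In the examples above, $L(\cdot,\xi)$ jumps when one crosses a curve in the direction $\xi$. We now exclude this, and put no restriction on the jumps in the other directions.

**Continuity along the motion (CM).** For every $x$ and $\xi$, the function $s\mapsto L(x+s\xi,\xi)$ is continuous on $\mathbb R$.

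For example, every Borel function of the velocity $\xi$ and the angular momentum $x\wedge\xi$ satisfies (CM).

**Theorem 5.1.** *If $N=2$ and $L$ satisfies (GA) and (CM), then every minimizer of $(P)$ is Lipschitz. If $N\ge3$, there is an $L\ge0$, bounded on compact sets and satisfying (GA) and (CM), such that $y(t)=(\sqrt{2t},0,\dots,0)$ is the unique minimizer on $[0,1/2]$ for its boundary values.*

*Proof for $N=2$.* Let $y$ be a minimizer. Take $c$ as in Lemma 2.4, and increase it so that $L^{**}(y(t),0)+c>0$ for all $t$. Let $R$ be given by Lemma 2.2 for the set $y([a,b])$ and the constant $c+2$. Suppose that

$$S=\{t:|y'(t)|>(2c+2)R\}$$

has positive measure.

Let $t\in S$, and write $x=y(t)$ and $y'(t)=ve$ with $|e|=1$. Choose a convex combination $Re=\sum\lambda_i\xi_i$ with $\sum\lambda_iL(x,\xi_i)\le L^{**}(x,Re)+1$, and put $\mu_i=v\lambda_i/R$. By (2.2),

$$\sum\mu_i\big(L(x,\xi_i)+c\big)\le\frac vR\big(L^{**}(x,Re)+c+1\big)\le L^{**}(x,ve)+c+2-\frac vR.$$

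Consequently

$$\sum\mu_i\xi_i=y'(t),\qquad\sum\mu_i\big(L(x,\xi_i)+c\big)<L(x,y'(t))-c.\tag{5.1}$$

We now reduce to two velocities. Suppose that the $\xi_i$ with $\mu_i>0$ satisfy a non-trivial relation $\sum\nu_i\xi_i=0$. Choose its sign so that $\sum\nu_i(L(x,\xi_i)+c)\le0$. Some $\nu_i$ is negative, for otherwise this sum would be at least $(\sum\nu_i)(L^{**}(x,0)+c)>0$. Replace $\mu$ with $\mu+s\nu$, for the largest $s$ that keeps all the coefficients non-negative. This preserves (5.1) and eliminates a vector.

Repeating this step, and adding a vector with coefficient zero if necessary, we obtain (5.1) with a basis $\xi_1,\xi_2$ of $\mathbb R^2$ and with $\mu_1>0$, $\mu_2\ge0$. These conditions are Borel, so $\xi_i$ and $\mu_i$ can be selected as Borel functions of $t$, a.e. on $S$.

By (CM), the functions

$$t\mapsto\sup_{|s|\le1/n}\big|L\big(y(t)+s\xi_2(t),\pm\xi_2(t)\big)-L\big(y(t),\pm\xi_2(t)\big)\big|$$

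are measurable and tend to $0$ as $n\to+\infty$. By the theorems of Egorov and Lusin, there is a compact $K\subset S$ of positive measure on which this convergence is uniform and on which $\xi_2$ and $L(y,\pm\xi_2)$ are continuous.

Choose $t\in K$ that is a point of differentiability of $y$, a Lebesgue point of $L(y,y')$, and a limit from the right of points of $K$. For small $h>0$ with $t+h\in K$ we can solve

$$y(t+h)-y(t)=k_1\xi_1(t)+k_2\xi_2(t+h),$$

and the solution satisfies $k_i=\mu_i(t)h+o(h)$.

Move from $y(t)$ with velocity $\xi_1(t)$ for the time $k_1$, and then with velocity $(\operatorname{sign}k_2)\,\xi_2(t+h)$ for the time $|k_2|$. On the first segment we use (CM) at $y(t)$. The second segment ends at $y(t+h)$, and on it we use the choice of $K$. The case $k_2<0$ occurs only if $\mu_2(t)=0$, and then the second segment contributes $o(h)$. The cost of the path is therefore

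$$h\sum\mu_i(t)L(y(t),\xi_i(t))+o(h).$$

Apply (2.3) with $k=k_1+|k_2|$, divide by $h$ and let $h\to0$. We get

$$L(y(t),y'(t))\le\sum\mu_i(t)\big(L(y(t),\xi_i(t))+c\big)+c,$$

which contradicts (5.1). □

*Proof for $N\ge3$.* Write $x=(x_1,\hat x)$ and $\xi=(\xi_1,\hat\xi)$, with $\hat x,\hat\xi\in\mathbb R^{N-1}$. Let $(r,\vartheta)$ be polar coordinates in the $(x_2,x_3)$-plane. Let $\omega_1,\omega_2,\omega_3$ be the unit vectors of that plane with angles $0,\pm2\pi/3$. Put

$$\|\xi\|=\max\{|\xi_1|,|\hat\xi|\},\qquad\psi(s)=\tfrac14\big(s-\log(1+s)\big),$$

and define

$$L(x,\xi)=\begin{cases}\frac34s+\psi(s)&\text{if }\xi=s(1,\omega_i),\ s>0,\ \hat x\in\mathbb R\omega_i,\\ s+(sx_1-1)^2&\text{if }\xi=s(1,0),\ s>0,\ \hat x=0,\\ |\xi_1|+|\hat\xi|+\psi(\|\xi\|)&\text{otherwise.}\end{cases}$$

Each of the three cases is invariant under translations of $x$ in the direction $\xi$, so (CM) holds.

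We check (GA) by Lemma 2.3 with $M=0$. For $\|e\|=1$, the function $L(x,se)$ is exactly of the form $\alpha s+\psi(s)$, unless $\hat x=0$ and $e=(1,0)$. In that case $e$ is the mean of the three vectors $(1,\omega_i)$, and so

$$L^{**}(x,se)\le\tfrac34s+\psi(s)\le s\le L(x,se).$$

Thus $\alpha=3/4$ will do.

The function $w(x)=\frac14r\cos3\vartheta$ depends only on $\hat x$ and is $\frac34$-Lipschitz. It equals $\frac14\hat x\cdot\omega_i$ when $\hat x\in\mathbb R\omega_i$. Let $u(x)=x_1-w(x)$, and let $y$ be absolutely continuous. For a.e. $t$, according to the case in which $(y(t),y'(t))$ falls, we have respectively

$$(u\circ y)'=\tfrac34s,\qquad(u\circ y)'=s,\qquad(u\circ y)'\le|y_1'|+|\hat y'|.$$

Hence $L(y,y')\ge(u\circ y)'$ a.e. Up to a null set, equality holds exactly at the times when

$$y'=0,\qquad\text{or}\qquad\hat y=0,\quad y_1>0,\quad y'=(1/y_1,0).\tag{5.2}$$

Take $[a,b]=[0,1/2]$, $A=0$ and $B=(1,0)$. Then $F(y)\ge u(B)-u(A)=1$ for every admissible $y$, and the curve $(\sqrt{2t},0)$ gives equality.

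Every minimizer must therefore satisfy (5.2) a.e. Thus $\hat y\equiv0$, $y_1\ge0$ and $(y_1^2)'\in\{0,2\}$ a.e. Since $y_1(0)=0$ and $y_1(1/2)=1$, we conclude that $y_1(t)=\sqrt{2t}$. □

**Remark 5.2.** Even in the plane, (CM) and superlinearity do not imply $\inf F=\inf F^{**}$. Regard $\omega_i$ and $w$ as defined in $\mathbb R^2$. Let $L(x,\xi)=-1/4$ if $\xi=\omega_i$ and $x\in\mathbb R\omega_i$, and let $L(x,\xi)=|\xi|+|\xi|^2$ otherwise. Then $L(y,y')\ge-(w\circ y)'$ a.e., so that $\inf F=0$ for $A=B=0$. On the other hand $L^{**}(0,0)\le-1/4$, so that $\inf F^{**}<0$.
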